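\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\CTsimp}{C_{\mathrm T}^{(1)}}
\newcommand{\CTsimpenv}{C_{\mathrm T}^{(1),\leq}}
\newcommand{\CTK}{C_{\mathrm T}^{\K,\leq}}
\newcommand{\ellmax}{\ell_{\max}}

\title{Non-Simple T-Prescriptions Yield a Gain at Every Length\\ Outside an Explicit Finite Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Titchener et al.~\cite{TitchenerEtAl2005} asked whether non-simple T-prescriptions beat simple ones at infinitely many maximum codeword lengths $N$. Sch\"urmann proved that they do, and later that the gain is positive for all large $N$ and has order $N^{\log_2(3/2)}/(\log N)^2$. We list, for every alphabet size $r\geq2$, all lengths without a gain. There are thirteen for $r=2$, the largest being $69$; for $r\geq3$ the largest is $r^3+r^2+r+1$. For fixed $r$ we also give an explicit formula for the gain at every length, with an additive error that tends to zero. Finally, we treat every set of permitted copy factors that contains $1$. If $q$ is the least prime for which the factor $q-1$ is forbidden, the maximum falls short of the unrestricted one by an amount of order $N^{\log_2(q/(q-1))}/(\log N)^2$; if there is no such prime, nothing is lost. For large $N$, every optimal prescription has a copy factor of size at least $\frac14\sqrt{\log_rN}$.
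\end{abstract}

\section{Introduction}

T-complexity measures a finite word by the effort needed to build a T-code in which it is a longest codeword \cite{TitchenerEtAl2005}. The code is built from an alphabet of $r\geq 2$ letters by a T-prescription $P=((p_1,k_1),\ldots,(p_m,k_m))$, with copy patterns $p_i$ and copy factors $k_i\geq1$. The complexity and the maximum codeword length are
\begin{equation}\label{eq:basic}
\CT(P)=\sum_{i=1}^m\log_2(k_i+1),\qquad \ellmax(P)=1+\sum_{i=1}^m k_i|p_i|.
\end{equation}
One calls $P$ simple when every $k_i$ is $1$. The gain at length $N$ is the amount by which the best prescription of that length beats the best simple one.

Titchener et al.\ found lengths with a positive gain and asked whether there are infinitely many \cite[Sec.~11]{TitchenerEtAl2005}. Sch\"urmann answered this affirmatively \cite{Schuermann2026a}. The strongest result known to us is his later theorem \cite[Thm.~5.1]{Schuermann2026b}. It shows that the gain has order $N^{\alpha}/(\log N)^2$, where $\alpha=\log_2(3/2)$, and finds the lower and upper limits of the normalized gain. The estimates in its proof have errors of order $\sqrt N$. It also gives a positive gain beyond a threshold of order $r^{27}$, equal to $268\,450\,983$ for $r=2$, by a construction with copy factors $1$ and $2$. Earlier, Clark and Teutsch gave an algorithm for the unrestricted maximum and proved that it is strictly increasing \cite{ClarkTeutsch2015}. As observed in \cite{Schuermann2026b}, their results imply a gain on a set of density one.

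This note goes further in three ways. It replaces the threshold by the exact set of exceptional lengths. It determines the gain up to an additive error $o(1)$. It also replaces the simple class by an arbitrary set of copy factors containing $1$, which shows in particular that no bounded set of factors is optimal at any sufficiently large length.

The proofs turn prescriptions into integer weights on Lyndon words. The connection between T-augmentation and necklaces is due to Gulliver, Makwakwa and Speidel \cite{GulliverEtAl2008}, and a reduction to length-ordered prescriptions appears in \cite{ClarkTeutsch2015}. When $r$ is a prime power, the resulting problem is to maximize the number of divisors of a polynomial of given degree over $\mathbb F_r$. That problem was studied by Berman and Roth \cite{BermanRoth2021} and by Afshar \cite{Afshar2021}, who adapted Ramanujan's superior highly composite numbers \cite{Ramanujan1915} to determine the logarithm of the maximum up to a bounded error. Sch\"urmann pointed out the parallel and used it to compute the binary maximum at $N=135$ \cite{Schuermann2026b}. Our upper bounds use the same device of charging a price for length. The new ingredients are three exchanges that settle the exceptional set, a rounding procedure whose loss tends to zero, and the analysis of general sets of factors.

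\section{Problem and Main Theorems}

The alphabet $\A$, of size $r\geq2$, is fixed, and implied constants may depend on $r$. We keep the notation of \cite{Schuermann2026a}. Thus $\CT(N)$ is the largest complexity of a prescription with $\ellmax(P)=N$, and $\CTsimp(N)$ is the same maximum over simple prescriptions. For a set $\K$ of positive integers with $1\in\K$, put
\begin{equation}
\CTK(N)=\max\{\CT(P):\ellmax(P)\leq N,\ \text{all }k_i\in\K\},\qquad
\Delta_\K(N)=\CT(N)-\CTK(N).
\end{equation}
For $\K=\{1\}$ these are the simple upper envelope $\CTsimpenv(N)$ and the gain $\Delta(N)$. One has $\CTsimpenv=\CTsimp$ by \cite[Prop.~4.2]{Schuermann2026b}, although our proofs do not need this.

\begin{theorem}[All lengths without a gain]\label{thm:list}
For $r\geq3$ let
\begin{equation}
X_r=\{1,\ldots,r+1\}\cup\bigl\{(r+1)^2+3j:0\leq j\leq (r^3-r)/3\bigr\},
\end{equation}
and let
\begin{equation}
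X_2=\{1,2,3\}\cup\{9,12,15\}\cup\{39,44,49,54,59,64,69\}.
\end{equation}
If $N\in X_r$, then $\CT(N)=\CTsimpenv(N)=\CTsimp(N)$. For every other $N\geq1$,
\begin{equation}
\CT(N)>\CTsimpenv(N)\geq\CTsimp(N).
\end{equation}
\end{theorem}

To describe the size of the gain, let $\nu_d$ be the number of Lyndon words of length $d$ over $\A$. These numbers are determined by $\sum_{d\mid n}d\nu_d=r^n$. Put
\begin{equation}
b_n=\sum_{i\geq0,\ 2^i\mid n}\nu_{n/2^i},\qquad \Lambda_n=1+\sum_{j=1}^n jb_j .
\end{equation}
For real $t>0$ put
\begin{equation}\label{eq:lambda}
v_d(t)=\left\lceil\frac1{2^{d/t}-1}\right\rceil,\qquad
\lambda(t)=1+\sum_{d<t}d\nu_d\bigl(v_d(t)-1\bigr).
\end{equation}
Let $t(N)\geq1$ be the largest $t$ with $\lambda(t)\leq N$, and define
\begin{equation}\label{eq:Phi}
\Phi(N)=\sum_{d<t}\nu_d\log_2v_d(t)+\frac{N-\lambda(t)}t,\qquad t=t(N).
\end{equation}
We shall see that $t(N)$ exists and equals $\log_rN+O(1)$.

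\begin{theorem}[The gain up to a vanishing error]\label{thm:formula}
For every $N\geq1$, with $t=t(N)$,
\begin{equation}\label{eq:error}
0\leq\Phi(N)-\CT(N)\leq\frac{1+\log_2\log_2(2t)}t .
\end{equation}
Consequently, if $n$ is chosen with $\Lambda_{n-1}\leq N\leq\Lambda_n$, then as $N\to\infty$
\begin{equation}\label{eq:gain}
\Delta(N)=\Phi(N)-\sum_{j<n}b_j-\left\lfloor\frac{N-\Lambda_{n-1}}n\right\rfloor
+O\!\left(\frac{\log\log\log N}{\log N}\right).
\end{equation}
\end{theorem}

The sums in these formulas have $O(\log N)$ terms.

\begin{theorem}[Restricted copy factors]\label{thm:restricted}
Let $1\in\K$. If $q-1\in\K$ for every prime $q$, then $\Delta_\K(N)=0$ for all $N$. Otherwise let $q$ be the least prime with $q-1\notin\K$, and put $\beta=\log_2(q/(q-1))$. Then
\begin{align}
\liminf_{N\to\infty}\frac{(\log_rN)^2}{N^\beta}\,\Delta_\K(N)&=\frac{r^{1-\beta}}{\beta\,(r-1)^{2-\beta}},\label{eq:liminf}\\
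\limsup_{N\to\infty}\frac{(\log_rN)^2}{N^\beta}\,\Delta_\K(N)&=\frac{r^{r/(r-1)}}{\beta\,\mathrm e\,(r-1)^{1-\beta}\ln r}.\label{eq:limsup}
\end{align}
\end{theorem}

The case $\K=\{1\}$, where $q=3$, recovers the two limits of \cite[Thm.~5.1]{Schuermann2026b}. For $\K=\{1,2\}$ the exponent is $\log_2(5/4)$. Hence any construction with factors $1$ and $2$ misses the optimum by at least a constant times $N^{\log_2(5/4)}/(\log N)^2$ for large $N$.

Call a prescription \emph{optimal} for $N$ if it has length $N$ and complexity $\CT(N)$. For $N\geq2$, let $\kappa(N)$ be the least $k$ such that some optimal prescription has all its copy factors at most $k$.

\begin{theorem}[Size of the necessary copy factors]\label{thm:size}
For all sufficiently large $N$ one has $\kappa(N)\geq\frac14\sqrt{\log_rN}$. Moreover,
\begin{equation}
\limsup_{N\to\infty}\frac{\kappa(N)}{\log_rN}=\frac1{\ln2}.
\end{equation}
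\end{theorem}

\section{Definitions and Well-Definedness}

For a finite prefix code $C\subset\A^+$, write $F_C(z)=\sum_{c\in C}z^{|c|}$.

\begin{definition}[T-augmentation and T-prescription]
For $p\in C$ and $k\geq1$, the T-augmentation of $C$ is
\begin{equation}\label{eq:aug}
C_{(p)}^{(k)}=\{p^js:s\in C\setminus\{p\},\ 0\leq j\leq k\}\cup\{p^{k+1}\}.
\end{equation}
A T-prescription is a finite, possibly empty, sequence of pairs $(p_i,k_i)$ with $p_i\in C_{i-1}$, where $C_0=\A$ and $C_i=(C_{i-1})_{(p_i)}^{(k_i)}$. Its length $\ellmax(P)$ is the length of a longest word in the last code.
\end{definition}

The following facts are standard \cite{TitchenerEtAl2005}. They include the length formula in \eqref{eq:basic}.

\begin{lemma}[One augmentation]\label{lem:aug}
Let $C'=C_{(p)}^{(k)}$ and $l=|p|$. Then $C'$ is a prefix code, its maximum codeword length exceeds that of $C$ by $kl$, and
\begin{equation}\label{eq:gf}
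1-F_{C'}(z)=\bigl(1-F_C(z)\bigr)\frac{1-z^{(k+1)l}}{1-z^l}.
\end{equation}
\end{lemma}

\begin{proof}
Read over the alphabet $C$, the words listed in \eqref{eq:aug} are distinct and none is a prefix of another. Since $C$ is a prefix code, the same is true over $\A$. If $s$ is a longest word of $C$, possibly $p$ itself, then $p^ks$ is a longest word of $C'$. Finally, $F_{C'}=(F_C-z^l)(1+z^l+\cdots+z^{kl})+z^{(k+1)l}$, which rearranges to \eqref{eq:gf}.
\end{proof}

Order $\A$, let $a<b$ be two of its letters, and let $W$ be the set of Lyndon words over $\A$. We have $\nu_d\geq1$, because $a^{d-1}b\in W$, and $d\nu_d=r^d+O(r^{d/2})$. Every word over an ordered alphabet is uniquely a nonincreasing product of Lyndon words \cite[Ch.~5]{Lothaire1983}. Applied to the alphabet $C$, this gives the identity of formal power series
\begin{equation}\label{eq:witt}
1-F_C(z)=\prod_u\bigl(1-z^{|u|}\bigr),
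\end{equation}
where $u$ runs over the Lyndon words over $C$ and $|u|$ is measured in letters of $\A$.

\begin{definition}[Profile]
A profile is a map $f:W\to\{1,2,\ldots\}$ that equals $1$ at all but finitely many words. Its length and complexity are
\begin{equation}
\ell(f)=1+\sum_{w\in W}|w|\bigl(f(w)-1\bigr),\qquad \tau(f)=\sum_{w\in W}\log_2f(w).
\end{equation}
The position of $w$ is $|w|f(w)$. The profile represents the code $C$ if $1-F_C(z)=\prod_{w\in W}(1-z^{|w|f(w)})$.
\end{definition}

Only finitely many profiles have length at most $N$. By \eqref{eq:witt}, the constant profile $1$ represents $\A$.

\begin{lemma}[Positions and codeword lengths]\label{lem:positions}
Let $f$ represent $C$.
\begin{enumerate}
\item[(a)] Every codeword length of $C$ is a position of $f$, and the least position of $f$ is a codeword length of $C$.
\item[(b)] If $w$ has position $|p|$ with $p\in C$, then multiplying $f(w)$ by $k+1$ gives a profile that represents $C_{(p)}^{(k)}$. This adds $k|p|$ to $\ell$ and $\log_2(k+1)$ to $\tau$.
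\end{enumerate}
\end{lemma}

\begin{proof}
The exponents in a product $\prod_{n\geq1}(1-z^n)^{c_n}$ are determined successively by its coefficients. By \eqref{eq:witt}, the number of words in position $l$ therefore equals the number of Lyndon words over $C$ of length $l$. Each codeword is such a Lyndon word, and a shortest Lyndon word over $C$ is a codeword. This proves (a). Part (b) follows from \eqref{eq:gf}.
\end{proof}

Let $S=S(\K)$ be the set of all products of numbers $k+1$ with $k\in\K$, including the empty product. An $S$-profile is a profile with values in $S$.

\begin{lemma}[Reduction to profiles]\label{lem:reduction}
For every $N\geq1$,
\begin{equation}\label{eq:reduction}
\CTK(N)=\max\{\tau(f):f\text{ is an $S$-profile},\ \ell(f)\leq N\}.
\end{equation}
Moreover, $\CT(N)=\max\{\tau(f):\ell(f)\leq N\}$, and every profile attaining this maximum has length exactly $N$. In particular, $\CT$ is strictly increasing, and a prescription with $\ellmax(P)\leq N$ and $\CT(P)=\CT(N)$ has $\ellmax(P)=N$.
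\end{lemma}

\begin{proof}
By Lemma~\ref{lem:positions} and induction, a prescription with factors in $\K$ yields an $S$-profile of the same length and complexity.

Conversely, among the maximizers in \eqref{eq:reduction} choose $f$ of least length. Write each $f(w)$ as an ordered product of numbers $k+1$ with $k\in\K$. Then $f$ arises from the constant profile by finitely many moves, each multiplying one value by some $k+1$. Call the position of the word just before a move the origin of that move. Along the moves of one word the origins increase strictly.

Let $\sigma$ be the least position of $f$, attained at $w'$. We claim that every origin is at most $\sigma$. Otherwise the last move of some word $w$ has origin $l>\sigma$, and then $w\neq w'$. Let $k+1$ be its multiplier. Divide $f(w)$ by $k+1$ and multiply $f(w')$ by $k+1$. The result is an $S$-profile of the same complexity, shorter by $k(l-\sigma)>0$. This contradicts the choice of $f$.

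Now perform the moves in nondecreasing order of origin. Just before a move of origin $l$, each word either awaits a move of origin at least $l$ or has reached its final position, which is at least $\sigma\geq l$. So $l$ is the least current position. By Lemma~\ref{lem:positions}, the current code has a word of length $l$, and an augmentation at that word carries out the move. We obtain a prescription of length $\ell(f)$ and complexity $\tau(f)$, which proves \eqref{eq:reduction}.

When all factors are permitted, adding $1$ to $f(a)$ increases $\ell$ by $1$ and increases $\tau$. Hence every maximizer has length exactly $N$, and the remaining assertions follow.
\end{proof}

If $r$ is a prime power, $\nu_d$ also counts the monic irreducible polynomials of degree $d$ over $\mathbb F_r$. Reading $f(w)-1$ as a multiplicity shows that $2^{\CT(N)}$ is the largest number of monic divisors of a polynomial of degree $N-1$. Theorem~\ref{thm:formula} thus determines that number up to a factor $1+o(1)$.

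\begin{example}[The last binary exception and the next threshold]
Let $\A=\{0,1\}$. Give the value $8$ to both letters, the value $4$ to $01$, and the value $2$ to the eleven Lyndon words of lengths $3$, $4$ and $5$. This profile has length $69$ and complexity $19$. Raising $f(001)$ to $4$ gives length $75$ and complexity $20$. By Lemma~\ref{lem:simple} below, $19$ and $20$ are the simple maxima at these lengths. The choice $f(001)=3$, $f(1)=11$ also gives length $75$, with complexity $20+\log_2(33/32)$. Theorem~\ref{thm:list} says that no such improvement exists at $69$.
\end{example}

\section{Proofs of the Theorems}

We begin with the simple maximum, which is known \cite{TitchenerEtAl2005,Schuermann2026b}; we need its description by profiles. For $\K=\{1\}$ the set $S$ consists of the powers of two. A \emph{doubling} changes the value of a word $w$ from $2^i$ to $2^{i+1}$ and has cost $|w|2^i$. Exactly $b_n$ doublings have cost $n$. List all doublings in nondecreasing order of cost, breaking ties as follows for $y=1,2,4,\ldots$:
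\begin{itemize}
\item among those of cost $2y$, the doubling of $a$ comes first and that of $b$ comes last;
\item among those of cost $6y$, the doubling of $u_y=a^{3y-1}b$ comes first.
\end{itemize}
Let $f_m$ be the profile produced by the first $m$ doublings, and put $L_m=\ell(f_m)$.

\begin{lemma}[Simple thresholds]\label{lem:simple}
The numbers $L_m$ are the numbers $\Lambda_{n-1}+jn$ with $n\geq1$ and $0\leq j\leq b_n$. For $\Lambda_{n-1}\leq N\leq\Lambda_n$,
\begin{equation}
\CTsimpenv(N)=\max\{m:L_m\leq N\}=\sum_{j<n}b_j+\left\lfloor\frac{N-\Lambda_{n-1}}n\right\rfloor .
\end{equation}
\end{lemma}

\begin{proof}
A profile of complexity $m$ whose values are powers of two consists of $m$ distinct doublings, so its length is at least $L_m$. Apply Lemma~\ref{lem:reduction} and count the doublings by cost.
\end{proof}

Next we charge a price for length. Write
\begin{equation}
\gamma_j=\log_2(1+1/j),\qquad\text{so that}\qquad \frac1j\leq\gamma_j\leq\frac1{j\ln2},\qquad \gamma_1=1,\qquad\gamma_2=\alpha .
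\end{equation}
Let $S=S(\K)$ with $1\in\K$. Consecutive elements $s<s'$ of $S$ satisfy $s'\leq2s$. An \emph{increment} changes the value of a word $w$ from $s$ to $s'$. Its \emph{cost} is $|w|(s'-s)$, its \emph{yield} is $\log_2(s'/s)\leq1$, and its \emph{price} is cost divided by yield. By strict concavity of the logarithm, the prices of the successive increments of one word increase strictly, and
\begin{equation}\label{eq:price}
\text{price}\geq |w|/\gamma_s\geq |w|\,s\ln2 .
\end{equation}
In particular, only finitely many increments have price below a given bound.

For $x,t>0$ define
\begin{equation}
h_S(x)=\max_{s\in S}\bigl(\log_2s-x(s-1)\bigr),\qquad G_S(t)=\sum_{d\geq1}\nu_d\,h_S(d/t).
\end{equation}
The sum is finite, since $h_S(x)=0$ for $x\geq1$. Every $S$-profile satisfies
\begin{equation}\label{eq:defect}
\tau(f)=\frac{\ell(f)-1}t+G_S(t)-D_{S,t}(f),
\end{equation}
where the \emph{defect}
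\begin{equation}
D_{S,t}(f)=\sum_{w\in W}\Bigl(h_S(|w|/t)-\log_2f(w)+\frac{|w|(f(w)-1)}t\Bigr)
\end{equation}
is a sum of nonnegative terms. Equivalently, it is the sum of $|\text{yield}-\text{cost}/t|$ over the increments of price below $t$ that $f$ omits and the increments of price above $t$ that $f$ uses.

Let $\lambda_S(t)$ be the length of the profile that uses exactly the increments of price below $t$. This is a nondecreasing, unbounded, left-continuous step function, equal to $1$ for $t\leq1$. Hence there is a largest $t=t_S(N)\geq1$ with $\lambda_S(t)\leq N$.

When $S$ consists of all positive integers we drop the subscript. In that case the increment from $j$ to $j+1$ at a word of length $d$ has price below $t$ exactly when $j<1/(2^{d/t}-1)$. So the profile just described is $w\mapsto v_{|w|}(t)$, the functions $\lambda(t)$ and $t(N)$ agree with those defined earlier, and \eqref{eq:defect} gives
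\begin{equation}\label{eq:PhiG}
\Phi(N)=\frac{N-1}t+G(t),\qquad t=t(N).
\end{equation}

\begin{lemma}[Bounds from prices]\label{lem:prices}
For all $N\geq1$ and $t>0$,
\begin{equation}\label{eq:upper}
\CTK(N)\leq\frac{N-1}t+G_S(t).
\end{equation}
For $t=t_S(N)$ there is an $S$-profile $f$ with $D_{S,t}(f)=0$ and $0\leq N-\ell(f)<t$. Hence, for this $t$, the two sides of \eqref{eq:upper} differ by less than $1$.
\end{lemma}

\begin{proof}
The bound follows from \eqref{eq:reduction} and \eqref{eq:defect}. For $t=t_S(N)$, take all increments of price below $t$ and then add those of price $t$ one at a time. The defect stays zero. Adding all of them would make the length exceed $N$, by the maximality of $t$. Stop just before this happens. The unused length is less than the cost of an increment of price $t$, and that cost is at most $t$.
\end{proof}

\begin{lemma}[The critical price]\label{lem:critical}
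Put $R_n=r^n/(r-1)$. Uniformly in $S$,
\begin{equation}\label{eq:growth}
\lambda_S(t)=R_{\lceil t\rceil}+O(r^{\alpha t})\qquad(t\geq1).
\end{equation}
Hence there is a constant $c$, depending only on $r$, such that for large $n$ one has $t_S(N)=n$ at all integers $N$ in
\begin{equation}
I_n=[R_n+cr^{\alpha n},\ R_{n+1}-cr^{\alpha n}].
\end{equation}
Between $I_{n-1}$ and $I_n$ one has $n-1\leq t_S(N)\leq n$. In particular, $t_S(N)=\log_rN+O(1)$.
\end{lemma}

\begin{proof}
The first increment of $w$ has price $|w|$. First increments therefore contribute $\sum_{d<t}d\nu_d=R_{\lceil t\rceil}+O(r^{t/2})$ to $\lambda_S(t)$. By \eqref{eq:price}, a later increment of price below $t$ requires $|w|<\alpha t$, and it leaves $w$ in a position at most $2t/\ln2<3t$. Later increments thus contribute at most $3t\sum_{d<\alpha t}\nu_d=O(r^{\alpha t})$. Since $\alpha>1/2$, this proves \eqref{eq:growth}. For a suitable $c$ and $N\in I_n$, it follows that $\lambda_S(n)\leq N<\lambda_S(t)$ for all $t>n$. The other assertions hold because $t_S(N)$ is nondecreasing in $N$.
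\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
If $L_m<N<L_{m+1}$, then Lemmas~\ref{lem:reduction} and~\ref{lem:simple} give
\begin{equation}
\CT(N)>\CT(L_m)\geq m=\CTsimpenv(N).
\end{equation}
So let $N=L_m$. There is a gain exactly when some profile of length $N$ has larger complexity than $f_m$. We exhibit three exchanges that preserve the length and increase $\prod_wf_m(w)$.

\emph{First exchange.} Suppose that $\Lambda_{n-1}<N<\Lambda_n$ with $n\in\{2,4\}$. By the tie-breaking rule, $f_m(a)=2n$ and $f_m(b)=n$. Replacing both values by $3n/2$ multiplies the product by $9/8$.

For $N\geq\Lambda_4$, let $y$ be the power of two with $\Lambda_{4y}\leq N<\Lambda_{8y}$. All doublings of cost at most $4y$ have been made, and the last doubling of cost $8y$ has not. Hence $f_m(b)=8y$ and $f_m(u_y)\in\{2,4\}$.

\emph{Second exchange.} Suppose that $N>\Lambda_{6y-1}$. Then $f_m(u_y)=4$. Lower this value to $3$, which saves length $3y$, and raise the value of $b$ to $11y$. The product is multiplied by $\frac34\cdot\frac{11}8=\frac{33}{32}$.

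\emph{Third exchange.} Suppose that $N\leq\Lambda_{6y-1}$, and that $r\geq3$ or $y\geq2$. Then $f_m(u_y)=2$, every letter has value $8y$, and $ab$ has value $4y$. Choose three letters if $r\geq3$, and the words $a$, $b$, $ab$ otherwise. Each chosen word has position $8y$ and a value divisible by $8$. Multiply these three values by $7/8$, which saves length $3y$, and raise the value of $u_y$ to $3$. The product is multiplied by $(\frac78)^3\cdot\frac32=\frac{1029}{1024}$.

The thresholds $N=L_m$ not covered by an exchange are those with
\begin{equation}
N\leq\Lambda_1,\qquad\text{or}\qquad\Lambda_2\leq N\leq\Lambda_3,\qquad\text{or}\qquad r=2\ \text{ and }\ \Lambda_4\leq N\leq\Lambda_5 .
\end{equation}
Here $b_1=r$, $b_2=r(r+1)/2$ and $b_3=(r^3-r)/3$, so $\Lambda_1=r+1$ and $\Lambda_2=(r+1)^2$. For $r=2$ we have $b_4=b_5=6$, $\Lambda_4=39$ and $\Lambda_5=69$. These thresholds therefore form the set $X_r$. It remains to show that $f_m$ is optimal among all profiles at each of them.

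In the first range, $f_m$ uses only increments of price $1$, so $D_1(f_m)=0$. In the second range, $f_m$ has value $4$ on the letters, value $2$ on the Lyndon words of length two, value $1$ or $2$ on those of length three, and value $1$ elsewhere. Since $\gamma_3>\frac13>\gamma_4$ and $\gamma_1>\frac23>\gamma_2$, we have $D_3(f_m)=0$. In both ranges, \eqref{eq:defect} shows that $f_m$ is optimal.

In the third range take $t=5$, and put $\varphi_d(s)=s^52^{-d(s-1)}$. A word of length $d$ and value $s$ contributes the factor $\max_j\varphi_d(j)/\varphi_d(s)$ to $2^{5D_5(f)}$. Each $\varphi_d$ is log-concave, so the following table locates its maximum and its next largest values.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|l}
d&\text{maximizing }s&\max\varphi_d&\text{nearby values}\\\hline
1&7&16807/64&\varphi_1(6)=243,\quad\varphi_1(8)=256,\quad\varphi_1(9)=59049/256\\
2&4&16&\varphi_2(3)=243/16,\quad\varphi_2(5)=3125/256\\
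3&2&4&\varphi_3(1)=1,\quad\varphi_3(3)=243/64\\
4&2&2&\varphi_4(1)=1,\quad\varphi_4(3)=243/256\\
5&1,2&1&\varphi_5(3)=243/1024\\
\geq6&1&1&\varphi_d(2)\leq1/2
\end{array}
\]
A letter of value $8$ contributes $7^5/2^{14}$. Every other non-maximizing value contributes at least $256/243$. The profile $f_m$ has value $8$ on both letters and maximizing values elsewhere. Thus
\begin{equation}
2^{5D_5(f_m)}=\frac{7^{10}}{2^{28}}<\frac{256}{243},
\end{equation}
because $3^57^{10}=68\,641\,485\,507<68\,719\,476\,736=2^{36}$.

Let $f$ be a profile of length $N$ with $\tau(f)\geq\tau(f_m)$. Then $D_5(f)\leq D_5(f_m)$ by \eqref{eq:defect}. So $f$ has value $7$ or $8$ on each letter and maximizing values elsewhere. If $i\in\{0,1,2\}$ letters have value $7$, then $\ell(f)\equiv\ell(f_m)-i\pmod5$. Hence $i=0$, the two defects are equal, and $\tau(f)=\tau(f_m)$.

We have shown that $\CT(N)=\CTsimpenv(N)$ exactly for $N\in X_r$. By the last assertion of Lemma~\ref{lem:reduction}, this value is then attained by a simple prescription of length exactly $N$.
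\end{proof}

The next proof spends the length left over in Lemma~\ref{lem:prices} on very few increments, each of which loses at most $1/t$. They are chosen by a rounded form of Cantor's greedy expansion of a number as a product of factors $1+1/j$ \cite{Cantor1869}.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $t=t(N)$. The inequality $\CT(N)\leq\Phi(N)$ follows from \eqref{eq:PhiG} and \eqref{eq:upper}. By Lemma~\ref{lem:prices}, there is a profile $f$ of defect zero whose unused length $\rho_1=N-\ell(f)$ satisfies $0\leq\rho_1<t$. Its complexity is $\Phi(N)-\rho_1/t$.

Put $H_i=2^{2^{i-1}}$. We construct integers $\rho_i\geq0$ with
\begin{equation}\label{eq:invariant}
\rho_i<t\gamma_{H_i-1},
\end{equation}
stopping when $\rho_i=0$. The inequality holds for $i=1$. Suppose that it holds for $i$ and that $\rho_i\geq1$. Let $j_i$ be the least $j$ with $t\gamma_j<\rho_i$. Then $j_i\geq H_i\geq2$ and $\rho_i\leq t\gamma_{j_i-1}$. Define
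\begin{equation}
d_i=\lfloor t\gamma_{j_i}\rfloor+1,\qquad\rho_{i+1}=\rho_i-d_i .
\end{equation}
As $\rho_i$ is an integer, $d_i\leq\rho_i$. The identity $\gamma_{j-1}-\gamma_j=\gamma_{j^2-1}$ gives
\begin{equation}
\rho_{i+1}<t\gamma_{j_i^2-1}\leq t\gamma_{j_i}<d_i .
\end{equation}
Since $j_i^2\geq H_{i+1}$, this proves \eqref{eq:invariant} for $i+1$. It also shows that the $d_i$ decrease strictly. The process therefore stops, say after $J$ steps, with $d_1+\cdots+d_J=\rho_1$.

For $H\geq2$, convexity gives $\gamma_{H-1}=-\log_2(1-1/H)\leq2/H$. If $J\geq1$, then $1\leq\rho_J<2t/H_J$. In all cases, therefore,
\begin{equation}
J\leq1+\log_2\log_2(2t).
\end{equation}

For each $i\leq J$ choose a Lyndon word $w_i$ of length $d_i$. These words are distinct. The increment from $j_i$ to $j_i+1$ at $w_i$ has price $d_i/\gamma_{j_i}>t$, so $f$ does not use it, and $f(w_i)\leq j_i$. Adding $1$ to $f(w_i)$ thus increases the length by $d_i$ and the complexity by at least $\gamma_{j_i}\geq(d_i-1)/t$. Doing so for every $i$ gives a profile of length $N$ and complexity at least
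\begin{equation}
\Phi(N)-\frac{\rho_1}t+\frac{\rho_1-J}t=\Phi(N)-\frac Jt .
\end{equation}
By Lemma~\ref{lem:reduction}, this proves \eqref{eq:error}. Formula \eqref{eq:gain} follows from Lemmas~\ref{lem:simple} and~\ref{lem:critical}.
\end{proof}

In the next proof, the evaluation of the main term and of its extremes follows the computation for $\K=\{1\}$ in \cite{Schuermann2026b}.

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
If $q-1\in\K$ for every prime $q$, then $S$ contains all positive integers, and Lemma~\ref{lem:reduction} gives $\Delta_\K=0$. Otherwise the prime $q$ of the theorem is odd, $S$ contains $1,\ldots,q-1$, and $q\notin S$. Note that $\beta=\gamma_{q-1}$. From now on, implied constants may also depend on $q$.

Put $\Gamma(t)=G(t)-G_S(t)$. Apply Lemma~\ref{lem:prices} to both maxima, first at the price $t(N)$ and then at the price $t_S(N)$. This gives
\begin{equation}\label{eq:sandwich}
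\Gamma(t(N))-1<\Delta_\K(N)<\Gamma(t_S(N))+1 .
\end{equation}

To estimate $\Gamma$, write $g=h-h_S$. Every positive integer $j$ satisfies $s\leq j<2s$ for some power of two $s$, so $0\leq g\leq1$. The sequence $\log_2j-x(j-1)$ has the decreasing differences $\gamma_j-x$. For $x\geq\beta$ it attains its maximum at some $j\leq q-1$, and so $g(x)=0$. Let $x_0=(\gamma_{q-1}+\gamma_q)/2<\beta$. For $x_0\leq x\leq\beta$ the maximum is attained at $j=q$, and the maximum over $j\neq q$ is attained at $j=q-1$. So $g(x)=\beta-x$ in this range. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(t)=Y(t)+O(r^{x_0t}),\qquad Y(t)=\sum_{d\geq1}\nu_d\max\{0,\beta-d/t\}.
\end{equation}
The function $Y$ is nondecreasing.

Write $\beta t=B+\theta$ with $B$ an integer and $0\leq\theta<1$. For $0\leq i<B$ we have
\begin{equation}
\nu_{B-i}=\frac{r^{B-i}}B\Bigl(1+O\Bigl(\frac{(i+1)^2}B\Bigr)\Bigr)+O\bigl(r^{(B-i)/2}\bigr).
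\end{equation}
Summing gives
\begin{equation}\label{eq:Y}
Y(t)=\frac1t\sum_{i=0}^{B-1}\nu_{B-i}(i+\theta)=\frac{r^{\beta t}}{\beta t^2}\bigl(\psi(\theta)+O(1/t)\bigr),
\end{equation}
where
\begin{equation}
\psi(\theta)=r^{-\theta}\sum_{i\geq0}r^{-i}(i+\theta)=\frac{r^{1-\theta}}{r-1}\Bigl(\theta+\frac1{r-1}\Bigr).
\end{equation}
The function $\psi$ is log-concave on $[0,1]$, with $\psi(0)=\psi(1)$. Its stationary point is $\theta=1/\ln r-1/(r-1)\in(0,1)$. Hence
\begin{equation}\label{eq:psi}
\min_{[0,1]}\psi=\frac r{(r-1)^2},\qquad\max_{[0,1]}\psi=\frac{r^{r/(r-1)}}{\mathrm e\,(r-1)\ln r}.
\end{equation}
In particular, $\Gamma(t)\sim Y(t)\to\infty$.

Put $Q(N)=\Delta_\K(N)(\log_rN)^2/N^\beta$, and let $\theta_n$ be the fractional part of $\beta n$. For $N\in I_n$, both prices in \eqref{eq:sandwich} equal $n$ by Lemma~\ref{lem:critical}. Thus, uniformly on $I_n$,
\begin{equation}\label{eq:Q}
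Q(N)=\frac{\psi(\theta_n)}\beta\Bigl(\frac{r^n}N\Bigr)^\beta+o(1).
\end{equation}
Across $I_n$, the ratio $r^n/N$ decreases from $r-1+o(1)$ to $(r-1)/r+o(1)$.

If $N$ lies between $I_{n-1}$ and $I_n$, then $N\sim R_n$ and both prices lie in $[n-1,n]$. The monotonicity of $Y$ gives
\begin{equation}
(1-o(1))\,Y(n-1)\leq\Delta_\K(N)\leq(1+o(1))\,Y(n).
\end{equation}
Up to $o(1)$, the value $Q(N)$ then lies between the values of $Q$ at the right end of $I_{n-1}$ and at the left end of $I_n$. Such lengths do not affect the lower and upper limits.

Finally, $\beta$ is irrational because $q$ is an odd prime. Every point of $[0,1]$ is therefore a limit point of $(\theta_n)$. By \eqref{eq:Q},
\begin{equation}
\liminf_{N\to\infty} Q(N)=\frac{\min\psi}\beta\Bigl(\frac{r-1}r\Bigr)^\beta,\qquad
\limsup_{N\to\infty} Q(N)=\frac{\max\psi}\beta\,(r-1)^\beta .
\end{equation}
Inserting \eqref{eq:psi} gives \eqref{eq:liminf} and \eqref{eq:limsup}.
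\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $t=t(N)$, and let $f$ be a profile of length $N$ with $\tau(f)=\CT(N)$. By \eqref{eq:defect}, \eqref{eq:PhiG} and Theorem~\ref{thm:formula},
\begin{equation}\label{eq:smalldefect}
D_t(f)\leq\frac{1+\log_2\log_2(2t)}t .
\end{equation}
Every optimal prescription satisfies $\prod_i(k_i+1)=\prod_wf(w)$. So if $f$ takes a prime value $q$, then $q$ divides some $k_i+1$, and $\kappa(N)\geq q-1$.

Let $q\leq\sqrt{t/3}$ be prime. Since $t(\gamma_{q-1}-\gamma_q)=t\gamma_{q^2-1}>3$, there is an integer $d$ with
\begin{equation}
t\gamma_q+1\leq d\leq t\gamma_{q-1}-1 .
\end{equation}
A word of length $d$ whose value differs from $q$ contributes at least $1/t$ to the defect. Also $d>t/q\geq\sqrt{3t}$. For large $t$, uniformly in $q$, we therefore have $\nu_d>1+\log_2\log_2(2t)$. By \eqref{eq:smalldefect}, some word of length $d$ has value $q$. Bertrand's postulate supplies such a prime with $q\geq\frac12\lfloor\sqrt{t/3}\rfloor$. As $t=\log_rN+O(1)$ and $2\sqrt3<4$, the first assertion follows.

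For the upper limit, fix $\eta>0$ and put $V=t/\ln2$. Suppose that $f(w)\geq(1+2\eta)V+1$ for some $w$. Then $f$ uses at least $\eta V$ increments from $j$ to $j+1$ at $w$ with $j\geq(1+\eta)V$. Each contributes at least
\begin{equation}
\frac1t-\gamma_j\geq\frac1t-\frac V{jt}\geq\frac\eta{(1+\eta)t}
\end{equation}
to the defect. Their total is at least $\eta^2/((1+\eta)\ln2)$, which contradicts \eqref{eq:smalldefect} for large $N$. Hence $\max f\leq(1+o(1))V$. Lemma~\ref{lem:reduction}, with $\K=\{1,\ldots,\max f-1\}$, gives an optimal prescription whose factors lie in $\K$. Thus $\kappa(N)\leq(1+o(1))\log_rN/\ln2$.

Conversely, for a prime $q$ take $t=1/\gamma_q$ and $N=\lambda(t)$. The profile $w\mapsto v_{|w|}(t)$ has defect zero at this price, so it is optimal for $N$. It has value $q$ on the letters, whence $\kappa(N)\geq q-1$. By \eqref{eq:growth}, $\log_rN=t+O(1)=q\ln2+O(1)$. Letting $q\to\infty$ completes the proof.
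\end{proof}

\section{Conclusion}

The comparison proposed in \cite[Sec.~11]{TitchenerEtAl2005} is now decided at every length and for every alphabet with at least two letters. Simple prescriptions are optimal exactly on the finite set $X_r$. For a fixed alphabet, the gain is given by an explicit formula up to an error that tends to zero.

The gain over simple prescriptions is the first member of a family indexed by the odd primes. Among sets of copy factors containing $1$, the order of the loss depends only on the first prime $q$ for which $q-1$ is missing. The exceptional set comes from the same arithmetic: the factors $3$, $7$ and $11$ in the three exchanges are unavailable to simple prescriptions, and every sufficiently long simple optimum admits one of these exchanges.

Two quantitative questions remain. We do not claim that the error bound in Theorem~\ref{thm:formula} has the best possible order. Also, Theorem~\ref{thm:size} determines the upper limit of $\kappa(N)/\log_rN$, but its lower bound for all large $N$ has only the order $\sqrt{\log N}$.

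\end{document}
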